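# The Price of Long-Term Fairness in Ride-Hailing Is Determined by Space-Time Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ride-hailing platform wants both high revenue and nearly equal driver incomes. Learned policies for joint order dispatching and driver repositioning often improve both, but it is not known when the two goals conflict in the long run, or by how much. We study this question for an arbitrary dispatch plan with $N$ drivers and time-varying demand. Drivers who are idle in the same place can trade tasks for free, while any other exchange requires repositioning. Let $\Gamma(R)$ be the smallest income gap that can be guaranteed at all times, whatever the fares, with $R$ paid exchanges. We prove that, for every plan and every $R$,

$$B(R)/2\le \Gamma(R)\le O\big((1+B(R))\log^7N\big),$$

where $B(R)$ is an explicit cut ratio of the plan in space and time. This determines the whole trade-off curve up to a factor that is independent of the horizon and of the size of the city. The proof rests on a local randomized rule that changes no served order and, when the fleet mixes, keeps realized incomes within a horizon-independent distance of the average. Under a dispersion condition, the rule also works online, with random demand and an approximate critic. In contrast, the strict worst-off-driver-first rule can create a gap of order $N$ on a plan where ours gives $O(\log N)$.

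**CCS CONCEPTS:** Theory of computation → Design and analysis of algorithms; Applied computing → Transportation.

**KEYWORDS:** Ride-Hailing; Long-Term Efficiency and Fairness; Flow Decomposition; Cut-Matching Game

## 1 INTRODUCTION

Order dispatching and driver repositioning determine both the gross merchandise volume (GMV) of a platform and its division among drivers. Sun et al. [1] train a distributed policy, JDRL, on a weighted sum of GMV and the lowest expected driver income. In each of their nine experimental settings, moving all the weight from efficiency to fairness changes GMV by less than 3%. Their theory gives convergence to an approximate stationary point. It does not say whether fairness is really this cheap, or what makes it so.

The question concerns *realized* incomes. Expected incomes can be equalized by symmetry [2], even when half of the drivers earn nothing in every run. A natural way to equalize realized incomes is to let the worst-off driver choose first, as in [1, 3]. We show that this rule can fail badly. It sorts the drivers by income, so that each driver meets only others with nearly the same income, and little can then be corrected.

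This failure reflects the main difficulty: a decision about who gets an order also decides who will meet whom later. We handle it by favoring the worse-off driver only occasionally. The fleet then stays close to a randomly shuffled one, and a negative correlation inequality shows that drivers who meet have usefully different incomes.

A second difficulty is that random shuffling may move drivers through the city far more slowly than the plan allows. We therefore use maximum flows to arrange meetings, and a cut-matching game to choose them. When a flow is too small, its minimum cut certifies that repositioning is unavoidable.

Our contributions are as follows.

- **The trade-off curve.** For every plan and every repositioning budget, we determine the best fare-independent guarantee on the income gap up to a factor polylogarithmic in $N$ (Theorem 3). No stationarity, periodicity or mixing is assumed. Budget zero gives a criterion for fairness at no loss of GMV.
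- **A distributed rule.** A rule that uses only information within one grid gives horizon-independent bounds at no loss of GMV. We prove this for known plans (Theorem 1) and for random demand with an approximate critic (Theorem 2).
- **Separations.** Strict worst-off-first, uniform random assignment, and ranking orders by fare each fail on simple plans.

Sections 2 and 3 set up the problem, and Section 4 gives the algorithms and theorems. Section 5 compares them with baselines, Section 6 discusses related work, and Section 7 concludes. The theorems are proved in the appendices.

## 2 PRELIMINARIES

As in [1], there are $N\ge2$ interchangeable drivers, time slots $1,\dots,T$, and a city divided into grids. Demand and travel times do not depend on driver identities. Fares lie in $[0,1]$ and are credited at dispatch.

We write $[N]=\{1,\dots,N\}$. For a vector $v$, its average entry is $\bar v$ and its span is $\mathrm{sp}(v)=\max v-\min v$. We write $\log$ for $\log_2$, and $C$ denotes absolute constants.

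Run any dispatching and repositioning policy on $N$ virtual vehicles, which we call *tracks*. We need only the following record of the run.

**Definition 1 (Plan).** *A plan specifies, for each slot $t$, a partition $\mathcal P_t$ of the tracks into pools and a fare vector $r_t\in[0,1]^N$.*

The idle tracks in one grid form a pool, and each on-service track is a pool by itself. The entry $r_t(j)$ is the price of the order that track $j$ starts in slot $t$, or zero if it starts none.

**Definition 2 (Assignment and gap).** *An assignment is a sequence of bijections $x_0,\dots,x_T$ from drivers to tracks, where $x_0$ is the identity. Each $x_t$ arises from $x_{t-1}$ by some exchanges, each swapping two arbitrary drivers, followed by a permutation inside each pool of $\mathcal P_t$. An assignment with no exchanges is free. The driver accumulative income (DAI) and the gap are*

$$u_t^i=\sum_{s\le t}r_s(x_s(i)),\qquad \mathrm{gap}=\max_{t,i}|u_t^i-\bar u_t|.$$

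A free assignment serves the same orders at the same times as the plan. An exchange stands for two drivers repositioning to take over each other's work. Corollary 1 accounts for its physical cost.

## 3 FORMULATION

Fix the pools of a plan and an integer budget $R\ge0$. Define

$$\Gamma(R)=\sup_{r_1,\dots,r_T}\ \min\{\mathrm{gap}: \text{the assignment uses at most }R\text{ exchanges}\}.$$

The assignment may depend on all the fares. Thus $\Gamma(R)$ is the best promise that a clairvoyant planner can make about this pattern of vehicle movements. We compare it with the following quantity.

**Definition 3 (Confinement time).** *A region is a sequence $S=(S_1,\dots,S_T)$ in which each $S_t$ is a union of pools of $\mathcal P_t$. With $S_0=\emptyset$, let*

$$\mathrm{vol}(S)=\sum_t|S_t|\Big(1-\frac{|S_t|}{N}\Big),\qquad \mathrm{in}(S)=\sum_t|S_t\setminus S_{t-1}|.$$

*The confinement time at budget $R$ is*

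$$B(R)=\max_{S\text{ nonempty}}\frac{\mathrm{vol}(S)}{\mathrm{in}(S)+R}.$$

A region may move, grow and shrink over time. If it never holds more than half of the fleet, then $\mathrm{vol}(S)/\mathrm{in}(S)$ is within a factor of two of the average length of a stay in it.

## 4 SOLUTION METHOD

Section 4.1 presents the local rule. Section 4.2 builds a planner on top of it, and Section 4.3 states the main theorem.

### 4.1 The Local Rule

*4.1.1 Algorithm Overview.* A *critic* gives a value $Q_t(j)$ to each track in each slot. In practice, this value is the fare plus the value of the destination, as in [4].

> **Algorithm 1: Tempered Worst-off First (TWF), with parameter $\beta$**
>
> In each slot $t$, independently in each pool:
>
> 1. *Shuffle.* Place the pool's drivers on its tracks uniformly at random.
> 2. *Pair.* Independently draw a uniformly random maximum matching of these tracks.
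> 3. *Correct.* Activate each pair independently with probability $\beta$. In an activated pair, swap the drivers if the one with strictly larger $u_{t-1}$ holds the track with strictly larger $Q_t$.

Let $M_t$ be the symmetric matrix that averages a vector over each pool of $\mathcal P_t$. It is the transition matrix of one driver under the shuffle step.

**Definition 4 (Mixing).** *Given an integer $\tau\ge1$, a slot $t\ge\tau$ is mixed if every entry of $M_{t-\tau+1}\cdots M_t$ lies in $[\frac1{2N},\frac2N]$. A plan is $\tau$-mixing if all slots $t\ge\tau$ are mixed.*

*4.1.2 Known Plans.* The *exact critic* is given by $Q_T=r_T$ and $Q_t=r_t+M_{t+1}Q_{t+1}$.

**Theorem 1.** *Run TWF with $\beta=1/(4\tau)$ and the exact critic on a $\tau$-mixing plan. Let $H\ge1$ bound every $\mathrm{sp}(Q_t)$. One can always take $H=2\tau$.*

1. *For each $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\max_i|u_t^i-\bar u_t|\le CH\tau\log(N/\delta)$.*
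2. *Some outcome of TWF is a free assignment with gap at most $CH\tau\log N$.*

*Moreover, every plan is $\tau$-mixing for some $\tau\le C(1+B(0))^2\log N$.*

The proof is in Appendix A.

*4.1.3 Random Demand.* Now let the plan and the critic be random and adapted to a filtration $(\mathcal F_t)$. The coins of TWF are independent of $\mathcal F_T$. Let $\chi_t$ indicate that slot $t$ is mixed. The *dispersion*

$$d_t=\|Q_t-M_tQ_t\|_1/N$$

measures how much the options of co-located drivers differ in value.

**Assumption 1.** For some $H\ge1$ and $\varepsilon\ge0$, almost surely $\mathrm{sp}(Q_t)\le H$ for all $t$, and $\mathrm{sp}\big(\mathbb E[r_t+M_{t+1}Q_{t+1}\mid\mathcal F_t]-Q_t\big)\le\varepsilon$ for $t<T$.

**Assumption 2.** For some $\sigma\in(0,H]$, almost surely $\mathbb E[\chi_td_t\mid\mathcal F_{t-\tau}]\ge\sigma$ for $t>\tau$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\varepsilon\le\sigma/(4096\tau)$. Then TWF with $\beta=1/(4\tau)$ satisfies, for each $t$ and with probability at least $1-\delta$,*

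$$\max_i|u_t^i-\bar u_t|\le C\,\frac{H^2\tau}{\sigma}\log\frac N\delta .$$

The proof is in Appendix B.

Suppose that the underlying policy satisfies these assumptions and attains the optimal expected GMV $W$. Then TWF also attains $W$, and

$$\mathbb E\min_i u_T^i\ge W/N-O(H^2\tau\sigma^{-1}\log N).$$

No policy can give every driver more than $W/N$ in expectation. Hence one rule is within this additive term of the optimum of the objective in [1], for all trade-off weights at once. This remains true with the minimum inside the expectation.

### 4.2 The Planning Algorithm

Theorem 1 alone gives a bound of order $B(0)^4$, up to logarithms. The planner reduces this dependence to linear, and it decides where to spend the budget.

> **Algorithm 2: Planned Meetings, with integer parameter $b\ge1$**
>
> 1. Place a dummy driver on each track. Divide time into rounds of $O(b\log^2N)$ slots.
> 2. In each round, split the dummies into two halves by a random projection (Lemma 6).
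> 3. Use maximum flows to steer each dummy to a meeting with a partner from the other half (Lemma 5). If a flow is too small, pair the remaining dummies arbitrarily and mark these pairs as *paid*.
> 4. Form a coarse plan whose tracks are the dummies' trajectories, whose slots are the rounds, and whose pools are the pairs. Run TWF on this plan.

Only the last step looks at the fares.

### 4.3 Trade-off Analysis

**Theorem 3.** *For every sequence of pools and every integer $R\ge0$,*

$$\tfrac12B(R)\ \le\ \Gamma(R)\ \le\ C\,(1+B(R))\log^7N .$$

*Given the fares, a randomized algorithm with expected polynomial running time finds an assignment with at most $R$ exchanges. With probability at least $1-\delta$, its gap is at most $C(1+B(R))\log^6N\,\log(NT/\delta)$.*

The proof is in Appendix C.

Take $R=0$ and fix the fleet size. Then free assignments can keep the gap bounded for all fares as the horizon grows if and only if the confinement time stays bounded. By Theorem 1, whenever a central planner can do this, TWF with the exact critic also has a horizon-independent guarantee.

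**Corollary 1.** *Suppose every trip, and every empty drive between two grids, takes at most $D\ge1$ slots. For every plan and every $R$, some physically feasible schedule drops at most $4DR$ orders of the plan and has gap at most*

$$C\big((1+B(R))\log^2N+D\big)\log^5N .$$

## 5 COMPARISON WITH BASELINES

We compare the methods on explicit instances.

### 5.1 Strict Worst-off First and Uniform Assignment

The *strict* rule lets the drivers of each pool choose tracks in increasing order of DAI, each taking the most valuable track left.

Let $N$ be even. In odd slots there is one pool, and the fares lie in $[0,\frac1{16N}]$ and strictly decrease with the track index. In even slots the pools are $\{1,2\},\{3,4\},\dots$, each with fares $(1,0)$. The plan is 2-mixing, and $Q_t-r_t$ is a constant vector for the exact critic. So $H=1$, and TWF has expected maximum deviation $O(\log N)$ in every slot.

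**Proposition 1.** *On this plan, the strict rule has gap greater than $N/16$ once $T\ge N^2$. Uniform random assignment has expected gap $\Omega(\sqrt T)$.*

*Proof.* Let $y_1\le\dots\le y_N$ be the centered DAIs before an odd slot, and suppose that all $|y_j|\le N/16$. The strict rule puts the drivers on the tracks in this order. Over two slots, $y_j$ changes by $\pm\frac12+e_j$, where $|e_j|\le\frac1{16N}$ and the signs are opposite within each pair. Hence $\sum_jy_j^2$ increases by at least

$$\frac N4-\sum_k(y_{2k}-y_{2k-1})-2N\Big(\frac N{16}+\frac12\Big)\frac1{16N}\ \ge\ \frac N4-\frac N8-\frac N{16}=\frac N{16}.$$

While the supposition holds, $\sum_jy_j^2\le N^3/256$. It therefore fails within $N^2$ slots.

Under uniform assignment, a driver's even-slot fares are independent fair bits, and they are independent of her odd-slot fares. This gives the second claim. □

### 5.2 The Role of Each Ingredient

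*Fares cannot replace the critic.* Let two tracks share a pool only in the first slot of each three-slot period, with fares $(1,0,0)$ and $(0,1,1)$ over the period. If TWF uses $Q_t=r_t$, the worse-off driver gets the smaller total with probability $(1+\beta)/2$. The expected gap then grows linearly in $T$.

*Assumption 2 cannot be dropped.* Let two tracks share a pool in odd slots, with zero fares. In each even slot they are apart, and a fresh fair coin gives one of them fare 1. Under any online free rule, the income difference is a simple random walk.

*Theorem 3 needs a logarithmic factor.* Let $N=2^T$ and $A_t=\{1,\dots,N/2^{t-1}\}$. In slot $t$ the pools are $A_t$ and its complement, and $r_t$ is the indicator of $A_{t+1}$. In every free assignment, the final holder of track 1 earns $T$, while the average is below 1. So $\Gamma(0)\ge\log N-1$.

However, $B(0)\le2$ for this plan. Indeed, let $s$ be the first slot in which $S_s$ is neither empty nor full. Then $\mathrm{in}(S)\ge|A_s|$ and $\mathrm{vol}(S)\le\sum_{t\ge s}|A_t|\le2|A_s|$.

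## 6 RELATED WORK

Table 1 lists the closest guarantees that we know of.

**Table 1: Guarantees for fairness among interchangeable workers.**

| Work | Quantity compared | Guarantee |
|---|---|---|
| Lesmana et al. [5] | Incomes after one dispatch | Worst-case trade-off with efficiency |
| Sun et al. [1] | Expected final incomes | Approximate stationarity |
| Tu et al. [2] | Expected discounted rewards | No efficiency loss under symmetry |
| Gachet and Meunier [6] | Limiting frequencies of periodic tasks | Criterion for exact balance |
| Daneshvaramoli et al. [7] | Realized final costs of servers | Near balance through paid swaps |
| **This paper** | **Realized incomes at all times** | **Each plan's trade-off curve, up to $\mathrm{polylog}\,N$** |

Worst-off-first dispatch was studied empirically in [3, 8]. Letting two idle workers trade their remaining tasks is the merge operation of [6], whose results require periodic tasks. The cost of fairness in that periodic setting is studied in [9]. Paid swaps between routes are used in [7] to balance final totals. Those bounds do not identify the swaps that a given solution needs, or the cases in which it needs none.

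Several of our tools come from other areas.

- The occasional two-way comparison and the hyperbolic cosine potential follow the $(1+\beta)$-choice process of Peres, Talwar and Wieder [10]. There, the compared pairs are sampled independently of past decisions.
- Lemma 1 is a form of the classical correlation inequality for symmetric exclusion [11].
- Lemma 6 is the cut strategy of Khandekar, Rao and Vazirani [12].
- Lemma 4 adapts the proof of Cheeger's inequality [13].
- Using flows to remove the square in that inequality is the idea behind lifted Markov chains [14].
- The sum-of-squares argument in Proposition 1 is familiar from the carpool problem [15].

We prove every version that we use.

## 7 CONCLUSIONS

Up to logarithmic factors, the inequality that a dispatch plan can force on its drivers equals the time for which it confines them to a region. Repositioning helps by adding entries to such regions. Where confinement is short, fairness costs no revenue.

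The result has limits. The lower bound concerns a fixed plan and its least favorable fares, so particular fares may allow a smaller gap. The planner needs the plan in advance, and all drivers are on duty throughout. Our constants are large, and we report no experiments. The best exponent of $\log N$ in Theorem 3 lies between 1 and 7 and remains open.

## REFERENCES

[1] J. Sun, H. Jin, Z. Yang, L. Su, and X. Wang. Optimizing long-term efficiency and fairness in ride-hailing via joint order dispatching and driver repositioning. *KDD*, 2022.

[2] X. Tu, Y. Adulyasak, N. Akbarzadeh, and E. Delage. Fair resource allocation in weakly coupled Markov decision processes. arXiv:2411.09804.

[3] T. Sühr, A. J. Biega, M. Zehlike, K. P. Gummadi, and A. Chakraborty. Two-sided fairness for repeated matchings in two-sided markets: A case study of a ride-hailing platform. *KDD*, 2019.

[4] Z. Xu et al. Large-scale order dispatch in on-demand ride-hailing platforms: A learning and planning approach. *KDD*, 2018.

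[5] N. S. Lesmana, X. Zhang, and X. Bei. Balancing efficiency and fairness in on-demand ridesourcing. *NeurIPS*, 2019.

[6] H. Gachet and F. Meunier. Balanced assignments of periodic tasks. arXiv:2407.05485.

[7] M. Daneshvaramoli, H. Karisani, M. Hajiesmaili, S. Kamali, and C. Musco. Fairness in the k-server problem. arXiv:2512.20960.

[8] E. Bokányi and A. Hannák. Ride-share matching algorithms generate income inequality. arXiv:1905.12535.

[9] R. van Lieshout and B. van Rossum. The fair periodic assignment problem. arXiv:2507.04537.

[10] Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the (1+β)-choice process. *Random Structures & Algorithms*, 2015.

[11] T. M. Liggett. *Interacting Particle Systems*, Chapter VIII. Springer, 1985.

[12] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 2009.

[13] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

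[14] F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

[15] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts. Fairness in scheduling. *Journal of Algorithms*, 1998.

## A PROOF OF THEOREM 1

We begin with two inequalities. They lead to a drift bound, Lemma 3, which is also used in Appendix B.

**Lemma 1.** *Mark a fixed set of drivers. Start from a fixed placement and apply only shuffle steps. Let $I_j$ indicate that track $j$ holds a marked driver, and let $p_j=\mathbb EI_j$. Then $\mathbb E[I_jI_{j'}]\le p_jp_{j'}$ for $j\ne j'$ at every step.*

*Proof.* Equality holds initially. Consider one shuffle step.

If $j$ and $j'$ lie in different pools, each side becomes the average of its old values over the product of the two pools.

If they lie in one pool of size $n$, the new left side is the average of the old $\mathbb E[I_kI_{k'}]$ over $k\ne k'$ in that pool. By induction and Cauchy–Schwarz, it is at most

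$$\frac{(\sum_kp_k)^2-\sum_kp_k^2}{n(n-1)}\le\Big(\frac1n\sum_kp_k\Big)^2,$$

which is the new right side. □

**Lemma 2.** *If $y,y'$ are independent, identically distributed, bounded and of mean zero, then $\mathbb E|\sinh y-\sinh y'|\ge(\mathbb E\cosh y-1)/2$.*

*Proof.* Let $k(c)=(\cosh c-1)/c$, with $k(0)=0$. This function is odd and increasing. We claim that, for all real $x$ and $c$,

$$\cosh x-1\le2|\sinh x-\sinh c|+k(c)x .$$

By symmetry we may assume $c\ge0$.

- If $0\le x\le c$, then $\cosh x-1=k(x)x\le k(c)x$.
- If $x>c$, then $\cosh x-1-k(c)x\le\cosh x-\cosh c\le\sinh x-\sinh c$.
- If $x<0$, put $w=\max(|x|,c)$. Both $\cosh x-1$ and $k(c)|x|$ are at most $\cosh w-1\le\sinh w\le|\sinh x-\sinh c|$.

Now substitute $(x,c)=(y,y')$ and take expectations. The last term has mean zero. □

**The potential.** Fix a plan and any critic with $\mathrm{sp}(Q_t)\le H$, where $H\ge1$. Put $V_t=M_tQ_t$ and $a_t=Q_t-V_t$. The vector $a_t$ sums to zero on each pool, and its entries are at most $H$ in absolute value. Define the *scores* of driver $i$ before and after the decision in slot $t$ by

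$$X_t^i=u_{t-1}^i-\bar u_{t-1}+V_t(x_{t-1}(i))-\bar Q_t,\qquad Y_t^i=X_t^i+a_t(x_t(i)).$$

Each family of scores sums to zero over $i$. Let $f(y)=\cosh\alpha y$, where $0<\alpha\le1/(3072H\tau)$, and set

$$\psi_t^-=\frac1N\sum_if(X_t^i),\qquad\psi_t=\frac1N\sum_if(Y_t^i).$$

Two scores of one driver at most $\tau$ slots apart differ by at most $\tau+2H\le1/(1024\alpha)$. Since $f(y+w)\le e^{\alpha|w|}f(y)$, potentials at most $\tau$ slots apart are always within a factor $1.01$ of each other. We call this fact *comparability*. Also, $\psi_t\le2$ for $t\le\tau$, because then $|Y_t^i|\le\tau+H$.

Taylor's theorem and the definition of $Y_t^i$ give

$$f(y+w)\le f(y)+f'(y)w+\alpha^2w^2f(y)\quad\text{for }\alpha|w|\le\tfrac12, \tag{1}$$

$$\max_i|u_t^i-\bar u_t|\le H+1+\alpha^{-1}\ln(2N\psi_t). \tag{2}$$

**Lemma 3.** *Let $t>\tau$ and $\beta=1/(4\tau)$. Condition on the coins through slot $t-\tau$, and write $\psi=\psi_{t-\tau}$. Then $\mathbb E[\psi_t-\psi_t^-]\le2\alpha^2H^2\psi$. If slot $t$ is mixed, then*

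$$\mathbb E[\psi_t-\psi_t^-]\le\alpha d_t\Big(3\alpha H\psi-\frac{(\psi-2)_+}{512\tau}\Big).$$

*Proof.* Write $a=a_t$. Consider the driver on track $j$ just after the shuffle of slot $t$. Let $Z_j$ be her score $X_t$, and let $z_j$ be her earlier score $Y_{t-\tau}$. Let $\mathbb E_0$ refer to the process that uses only shuffle steps after slot $t-\tau$.

*Step 1: comparison with pure shuffling.* Fix any history before a slot. A driver ends that slot on a given track only if she is shuffled onto it, or is shuffled onto its partner and the pair is activated. So her transition probabilities are at most $1+\beta$ times those of a pure shuffle.

Two given drivers keep their shuffled positions with probability at least $(1-\beta)^2$. So their joint transition probabilities are at least $(1-\beta)^2$ times those of a pure shuffle.

Multiplying over slots gives two bounds. The law of the driver on track $j$ is at most $e^{1/4}$ times its pure-shuffle law. The joint law of the drivers on tracks $j\ne j'$ is at least $(1-\beta)^{2\tau}\ge\frac12$ times its pure-shuffle law.

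*Step 2: the increase before corrections.* Without corrections, $N\psi_t$ would equal $\sum_jf(Z_j+a_j)$. Apply (1). The linear term has mean zero, since $Z_j$ has the same law throughout a pool. The expected increase in the potential is therefore at most

$$\frac{\alpha^2}{N}\sum_ja_j^2\,\mathbb Ef(Z_j)\le2\alpha^2H^2\psi .$$

If slot $t$ is mixed, then $\mathbb E_0f(z_j)\le2\psi$, so $\mathbb Ef(Z_j)\le1.01\,e^{1/4}\cdot2\psi\le3\psi$. In that case the increase is at most $3\alpha^2Hd_t\psi$.

*Step 3: corrections only help.* Within a pool, $Z$ is ordered as the DAIs are, and $a$ is ordered as $Q_t$ is. Thus a pair with $a_j>a_{j'}$ is swapped exactly when it is activated and $Z_j>Z_{j'}$. The swap lowers $N\psi_t$ by

$$\int_{a_{j'}}^{a_j}\big[f'(Z_j+w)-f'(Z_{j'}+w)\big]dw\ \ge\ \tfrac12(a_j-a_{j'})\big(f'(Z_j)-f'(Z_{j'})\big), \tag{3}$$

because $f''(y+w)\ge f''(y)/2$ for $|w|\le H$. This proves the first claim. From now on, slot $t$ is mixed.

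*Step 4: drivers in a pool have different scores.* Let $g(y)=\sinh\alpha y$, and fix $j\ne j'$ in one pool. For a threshold $w$, mark the drivers with $g(Y_{t-\tau}^i)>w$, and let $\mu_w$ be their fraction.

Under pure shuffling, both tracks hold a marked driver with the same probability $p$. Mixing gives $p\in[\mu_w/2,(1+\mu_w)/2]$. By Lemma 1,

$$\mathbb P_0\big(g(z_j)>w\ge g(z_{j'})\big)\ge p-p^2\ge\tfrac12\mu_w(1-\mu_w).$$

Integrate over $w$ and apply Lemma 2:

$$\mathbb E_0\big(g(z_j)-g(z_{j'})\big)_+\ge\frac1{4N^2}\sum_{i,i'}\big|g(Y_{t-\tau}^i)-g(Y_{t-\tau}^{i'})\big|\ge\frac{\psi-1}8 .$$

Next, $|g(Z_j)-g(z_j)|\le(e^{1/1024}-1)f(z_j)\le f(z_j)/64$. Hence $(g(Z_j)-g(Z_{j'}))_+\ge F_+$, where

$$F=\big(g(z_j)-g(z_{j'})\big)_+-\frac{f(z_j)+f(z_{j'})}{64}.$$

We have $\mathbb E_0F\ge(\psi-1)/8-\psi/16=(\psi-2)/16$. The variable $F_+$ is nonnegative and depends only on the identities of the two drivers. Step 1 thus gives $\mathbb EF_+\ge\frac12\mathbb E_0F_+$, and so

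$$\mathbb E\big(f'(Z_j)-f'(Z_{j'})\big)_+\ge\alpha(\psi-2)_+/32. \tag{4}$$

*Step 5: summation.* In a pool of size $n\ge2$, a given pair is matched and activated with probability at least $\beta/n$, independently of $Z$. Since $a$ sums to zero on the pool, $\sum_{j<j'}|a_j-a_{j'}|\ge\frac n2\sum_j|a_j|$ there. By (3) and (4), corrections lower $\mathbb E\psi_t$ by at least

$$\frac{\beta d_t}4\cdot\frac{\alpha(\psi-2)_+}{32}=\frac{\alpha d_t(\psi-2)_+}{512\tau}.$$

Together with Step 2, this proves the second claim. □

**Lemma 4.** *Every plan is $\tau$-mixing for some $\tau\le C(1+B(0))^2\log N$.*

*Proof.* Take $L$ consecutive slots, renumbered $1,\dots,L$, and a unit vector $v_0$ of mean zero. Put $v_t=M_tv_{t-1}$ and $h_t(j)=v_t(j)|v_t(j)|$. Each $M_t$ is an orthogonal projection, so $\|v_t\|_2$ is nonincreasing and $\sum_t\|v_t-v_{t-1}\|_2^2\le1$.

For $w>0$, the sets $\{h_t>w\}$ form a region, taken to be empty outside these slots. For $w<0$, so do the sets $\{h_t<w\}$. Integrating $\mathrm{vol}\le B(0)\,\mathrm{in}$ over $w$ gives

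$$\sum_{t=1}^L\frac1N\sum_{j<j'}|h_t(j)-h_t(j')|\le B(0)\Big(\|h_1\|_1+\sum_{t=2}^L\|h_t-h_{t-1}\|_1\Big).$$

For real $x$ and $y$ we have $\frac12(x-y)^2\le\big|x|x|-y|y|\big|\le|x-y|(|x|+|y|)$. So the left side is at least $\frac L2\|v_L\|_2^2$. By Cauchy–Schwarz, the right side is at most $B(0)(1+2\sqrt L)$.

With $L=576\lceil1+B(0)\rceil^2$, we obtain $\|v_L\|_2\le\frac12$. A product of $L\lceil\log 2N\rceil$ consecutive matrices therefore has norm at most $\frac1{2N}$ on mean-zero vectors. Its entries, and those of its transpose, lie within $\frac1{2N}$ of $\frac1N$. □

**Proof of Theorem 1.** Lemma 4 is the last assertion of the theorem.

The exact critic is $Q_t=\sum_{k=0}^{T-t}M_{t+1}\cdots M_{t+k}\,r_{t+k}$. No factor increases the span, and each block of $\tau$ factors at least halves it. Hence $\mathrm{sp}(Q_t)\le2\tau$.

For the exact critic we have $X_t=Y_{t-1}$, so $\psi_t^-=\psi_{t-1}$. Set $\alpha=1/(3072H\tau)$, and let $\mathbb E_s$ denote expectation given the coins through slot $s$. Lemma 3 bounds the drift by $\alpha d_t(4-\psi_{t-\tau})/(1024\tau)$. Comparability then gives, for $t>\tau$,

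$$\mathbb E_{t-\tau}\psi_t\le(1-\eta_t)\,\mathbb E_{t-\tau}\psi_{t-1}+8\eta_t,\qquad\eta_t=\frac{\alpha d_t}{2048\tau}\in[0,1]. \tag{5}$$

The numbers $\eta_t$ are deterministic, so $\mathbb E\psi_t\le8$ by induction. Markov's inequality and (2) prove part 1.

For part 2, we may assume $T>\tau$. Let $G_s$ be the event that $\psi_1,\dots,\psi_s\le16$, with $G_0$ the sure event. We show by induction on $t\ge\tau$ that

$$\mathbb P(G_{t-\tau})>0\quad\text{and}\quad\mathbb E[\psi_t\mid G_{t-\tau}]\le8.$$

This holds for $t=\tau$. Assume that it holds for $t-1$. On $G_{t-1-\tau}\setminus G_{t-\tau}$ we have $\psi_{t-\tau}>16$, and hence $\psi_{t-1}>8$ by comparability. Removing this event discards only values above 8 from a distribution with mean at most 8. Thus $\mathbb P(G_{t-\tau})>0$ and $\mathbb E[\psi_{t-1}\mid G_{t-\tau}]\le8$. The event $G_{t-\tau}$ depends only on the coins through slot $t-\tau$, so (5) completes the induction.

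By comparability, every outcome in $G_{T-\tau}$ has $\psi_t\le32$ for all $t\le T$. Now (2) proves part 2. □

## B PROOF OF THEOREM 2

Use the potential of Appendix A with $\alpha=\sigma/(2^{16}H^2\tau)$. This value is admissible because $\sigma\le H$. Put $\Psi_t=\mathbb E\psi_t$ and $\rho=\sigma/(1024\tau)$, and let $t>\tau$.

Let $\xi$ be the vector $r_{t-1}+V_t-Q_{t-1}$ minus its average. Then $X_t^i=Y_{t-1}^i+\xi(x_{t-1}(i))$. By Assumption 1, $|\xi(j)|\le3H$ and $|\mathbb E[\xi(j)\mid\mathcal F_{t-1}]|\le\varepsilon$. Conditioning also on the past coins does not change this expectation. From (1) and $|f'|\le\alpha f$ we get

$$\mathbb E\psi_t^-\le(1+\alpha\varepsilon+9\alpha^2H^2)\Psi_{t-1}.$$

Next, apply Lemma 3 conditionally on $\mathcal F_T$, use $d_t\le H$, and take expectations:

$$\mathbb E[\psi_t-\psi_t^-]\le3\alpha^2H^2\Psi_{t-\tau}-\frac{\alpha}{512\tau}\,\mathbb E\big[\chi_td_t(\psi_{t-\tau}-2)_+\big].$$

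The variable $\psi_{t-\tau}$ depends only on $\mathcal F_{t-\tau}$ and on coins independent of $\mathcal F_T$. By Assumption 2, the last expectation is therefore at least $\sigma(\Psi_{t-\tau}-2)$. Adding the two bounds and using comparability gives

$$\Psi_t\le\Psi_{t-1}+\alpha(\varepsilon+13\alpha H^2)\Psi_{t-1}-\alpha\rho(\Psi_{t-1}-4).$$

Both $\varepsilon$ and $13\alpha H^2$ are at most $\rho/4$. Hence

$$\Psi_t\le\Psi_{t-1}+\frac{\alpha\rho}2(8-\Psi_{t-1}).$$

Since $\alpha\rho\le1$ and $\Psi_t\le2$ for $t\le\tau$, we have $\Psi_t\le8$ for all $t$. Markov's inequality and (2) finish the proof. □

## C PROOF OF THEOREM 3

### C.1 Lower Bound

Fix a nonempty region $S$ and an assignment with at most $R$ exchanges. A *visit* is a maximal interval of slots in which one driver $i$ has $x_t(i)\in S_t$.

Permutations inside pools do not change who is in $S_t$, and each exchange brings in at most one driver. So there are at most $\mathrm{in}(S)+R$ visits. During one visit, $u^i-\bar u$ changes by at most twice the gap. Summing over visits gives

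$$\Big|\sum_t\sum_{j\in S_t}\big(r_t(j)-\bar r_t\big)\Big|\le2\,\mathrm{gap}\cdot(\mathrm{in}(S)+R). \tag{6}$$

If $r_t$ is the indicator of $S_t$, the left side equals $\mathrm{vol}(S)$. Hence $\Gamma(R)\ge B(R)/2$.

*Remark.* A similar bound holds if fares may be placed only where the plan has orders. Suppose that the horizon splits into frames of $\omega$ slots, and that every track starts an order in every frame. Select one order per track and frame. Give it price 1 if it starts in $S$, and give all other orders price 0.

Let $S^\cap$ and $S^\cup$ be the intersection and union of the sets $S_t$ in a frame. For every $t$ in that frame, the frame contributes to the sum in (6) at least

$$|S^\cap|\Big(1-\frac{|S^\cup|}N\Big)\ge|S_t|\Big(1-\frac{|S_t|}N\Big)-|S^\cup\setminus S^\cap|.$$

The sum is thus at least $\mathrm{vol}(S)/\omega-2\,\mathrm{in}(S)$. So some such prices force a gap of at least $B(R)/(2\omega)-1$.

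### C.2 Arranging Meetings

Fix an integer $b\ge1$. Put $m=80b$, $q=\lceil2\log N\rceil$ and $L=mq+1$.

**Lemma 5.** *Consider a window of $L$ slots, any placement of the drivers at its start, and disjoint sets $A,A'$ of $k\ge1$ drivers each. One maximum flow computation yields one of the following:*

1. *a free assignment on the window in which at least $k/4$ disjoint pairs from $A\times A'$ each share a pool in some slot;*
2. *a region $S$, empty outside the window, with $\mathrm{vol}(S)/b-\mathrm{in}(S)\ge k$.*

*Proof.* Number the slots $1,\dots,L$, and identify the drivers with their starting tracks. Build a network with one node for each pool in each slot, and with the following unit arcs:

- for each track and each $t<L$, an arc from its pool in slot $t$ to its pool in slot $t+1$;
- for each track in $A$, an arc from the source to its pool in slot 1;
- for each track in $A'$, an arc from its pool in slot $L$ to the sink.

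*Case 1: the maximum flow is at least $k/2$.* Take at least $k/2$ arc-disjoint source–sink paths. Each path prescribes a track in every slot for one driver of $A$, whom we call a *seeker*. Distinct seekers are prescribed distinct tracks, and their final tracks lie in $A'$. Call the drivers of $A'$ *targets*.

Process the slots in order. In each pool, first pair unpaired seekers with unpaired targets until one kind runs out. Then unpaired seekers follow their paths, unpaired targets keep their tracks, and all other drivers fill the remaining tracks. There is no conflict, because each pool now contains at most one of the two unpaired kinds.

Suppose that a seeker is never paired, and that her path ends on track $j\in A'$. Then the target who started on $j$ has been paired. Otherwise both would be unpaired in the same pool in slot $L$. Distinct seekers give distinct such targets. Thus there are at most as many unpaired seekers as pairs, and so there are at least $k/4$ pairs.

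*Case 2: some cut has capacity below $k/2$.* Let $S_t$ be the union of the slot-$t$ pools on the source side. Then

$$|A\setminus S_1|+\sum_{t<L}|S_t\setminus S_{t+1}|+|A'\cap S_L|<k/2. \tag{7}$$

Put $n_t=|S_t|$ and $n_t'=N-n_t$. Each track of $A$ outside $S_t$ contributes to (7), and so does each track of $A'$ inside $S_t$. Hence $n_t,n_t'>k/2$. Fewer than $k/2$ exits from $S$ occur within the window, so

$$n_s\le2n_t\quad\text{and}\quad n_t'\le2n_s'\qquad\text{for }s\le t. \tag{8}$$

The ratio $n_t/n_t'$ lies between $1/N$ and $N$. It therefore cannot more than double across each of the $q$ intervals $[1+hm,\,1+(h+1)m]$, $0\le h<q$. Choose such an interval $[s,e]$ across which it at most doubles. Then $n_e\le2n_s$ and $n_s'\le2n_e'$. Together with (8), this gives $n_t\ge n_s/2$ and $n_t'\ge n_s'/4$ throughout $[s,e]$.

Restrict $S$ and its complement to $[s,e]$, and put $\nu=\min(n_s,n_s')>k/2$. The two regions have the same volume, which is at least

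$$\frac{m\,n_sn_s'}{8N}\ge\frac{m\nu}{16}=5b\nu .$$

The first region has at most $n_e+k/2\le3n_s$ entries. The second has at most $n_s'+k/2\le2n_s'$ entries. One of them therefore satisfies $\mathrm{vol}/b-\mathrm{in}\ge2\nu>k$. □

### C.3 Choosing Whom to Match

Consider the following game. In each round we name two disjoint subsets of $[N]$ of size $\lfloor N/2\rfloor$, and an opponent matches them perfectly. The averaging matrix of the round averages each matched pair and fixes any unmatched index.

**Lemma 6 (after [12]).** *There is a strategy, computable in expected polynomial time, after which the product of the averaging matrices of $\gamma=O(\log^2N)$ rounds has all entries in $[\frac1{2N},\frac3{2N}]$.*

*Proof.* Multiply new matrices on the left. Let $p_j$ be row $j$ of the current product minus the uniform vector, and let $\Phi=\sum_j\|p_j\|_2^2$. Then $\sum_jp_j=0$ and $\sum_{j<j'}\|p_j-p_{j'}\|_2^2=N\Phi$. A matching lowers $\Phi$ by $\frac12\sum_{\text{pairs}}\|p_j-p_{j'}\|_2^2$.

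Let $\zeta$ be a uniformly random sign vector. Put $y_j=\langle p_j,\zeta\rangle$ and $\kappa=2\ln 8N$, and define

$$U=\sum_jy_j^2-\sum_{j<j'}\big((y_j-y_{j'})^2-\kappa\|p_j-p_{j'}\|_2^2\big)_+ .$$

Hoeffding's inequality gives $\mathbb P(\langle v,\zeta\rangle^2>w\|v\|_2^2)\le2e^{-w/2}$ for $w\ge0$. So the second sum has mean at most $4e^{-\kappa/2}N\Phi=\Phi/2$, and $\mathbb EU\ge\Phi/2$. Since $U\le N\Phi$, we have $U\ge\Phi/4$ with probability at least $1/(4N)$. Sample until this holds. Then name the $\lfloor N/2\rfloor$ indices with the lowest $y_j$ and the $\lfloor N/2\rfloor$ with the highest.

Let $c$ be a median of $y$. For any matching of the two sets,

$$\sum_{\text{pairs}}(y_j-y_{j'})^2\ge\sum_j(y_j-c)^2\ge\sum_jy_j^2 .$$

It follows that $\kappa\sum_{\text{pairs}}\|p_j-p_{j'}\|_2^2\ge U\ge\Phi/4$. Each round thus multiplies $\Phi$ by at most $1-1/(8\kappa)$. Initially $\Phi<N$, so after $\gamma=\lceil8\kappa\ln(4N^3)\rceil$ rounds we have $\Phi\le1/(4N^2)$. □

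### C.4 Upper Bound

*The rounds.* A round consists of $\lceil\log_{4/3}N\rceil$ windows of $L$ slots, followed by one buffer slot. Its length is $\ell=O(b\log^2N)$. If $T<\ell$, every assignment has gap at most $\ell$, so we assume $T\ge\ell$.

We first construct a free assignment of $N$ dummy drivers. In each complete round, Lemma 6 names two sets of dummies. We restart its game every $\gamma$ rounds. In each window, apply Lemma 5 to the $k$ dummies of each set that are still unpaired.

- In outcome 1, record the pairs as *free pairs*. This multiplies $k$ by at most $3/4$.
- In outcome 2, match the remaining dummies arbitrarily across the two sets, and record these $k$ pairs as *paid pairs*.

Whenever no movement is prescribed, the dummies keep their tracks. By the end of the windows the two sets are perfectly matched, and this matching serves as the opponent's move in the game.

*The budget.* Suppose $b\ge B(R)$. The regions obtained in outcome 2 occupy disjoint windows. If there are any, let $S^*$ be their union. Volumes add, and $\mathrm{in}(S^*)$ is at most the sum of the entry counts. The number of paid pairs is therefore at most

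$$\mathrm{vol}(S^*)/b-\mathrm{in}(S^*)\le R. \tag{9}$$

*The coarse plan.* Call the trajectory of a dummy a *lane*. Give each lane one *switching slot* per complete round. For a free pair, it is the slot in which the two dummies meet. For a paid pair or an unmatched lane, it is the buffer slot.

Real drivers travel along the lanes. The two drivers on a pair of lanes may trade lanes in their switching slot. For a free pair, this is a permutation inside a pool. For a paid pair, it takes one exchange.

Define a plan whose tracks are the lanes, whose slots are the complete rounds, and whose pools are the pairs and any unmatched lane. The fare of a lane in round $h$ is $1/(2\ell)$ times what it collects from its switching slot in round $h$ until just before its next one. In the last complete round, the sum runs through slot $T$. These fares lie in $[0,1]$.

Any $2\gamma$ consecutive rounds contain a complete game. Multiplication by doubly stochastic matrices preserves the entry bounds of Lemma 6, and so does transposition. Hence the coarse plan is $2\gamma$-mixing. Part 2 of Theorem 1 gives it a free assignment with gap $O(\gamma^2\log N)=O(\log^5N)$.

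*Back to the original plan.* This coarse assignment defines a real assignment, which uses at most $R$ exchanges by (9). Consider a slot in round $h$, counting the final incomplete round with the last complete one. In that slot, a driver's real DAI differs from $2\ell$ times her coarse DAI after round $h$ by at most $3\ell$. The real gap is thus

$$O(\ell\log^5N)=O(b\log^7N).$$

Taking $b=\lceil1+B(R)\rceil$ proves the upper bound.

*The algorithm.* The value $B(R)$ need not be known. Try $b=1,2,4,\dots$ until there are at most $R$ paid pairs. By (9), this happens for some $b\le2(1+B(R))$. Then run TWF on the coarse plan, and apply part 1 of Theorem 1 with failure probability $\delta/T$ in each round. □

### C.5 Proof of Corollary 1

Lengthen each buffer to $2D$ slots, during which the lanes keep their tracks. Use its first slot as the switching slot of the paid pairs. For every paid pair, drop all orders that start on its two lanes during the buffer, whether or not the drivers later trade lanes. By (9), this drops at most $4DR$ orders.

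The lanes do not depend on the fares. We may therefore set the dropped fares to zero before forming the coarse plan.

Each driver in a paid pair finishes her current trip within $D$ slots. In at most $D$ further slots, she drives to the grid where her assigned lane is first idle after the buffer, and waits there. She is then in place for every later free meeting and every retained order of that lane. Rounds now have length $O(b\log^2N+D)$, and the argument of Appendix C.4 gives the stated gap. □
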